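# Newton's Method and Path Following in Networks with Few Distinct Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radzik showed that Newton's method solves the parametric flow problem behind minimizing the maximum arc cost in $O(m)$ iterations. He attributed such bounds to the small number of multiplications involved, and left networks with gains open. We determine how much the multiplications cost. Let the gains other than 1 take $r\ge1$ distinct values, with $m\ge 8r+2$ arcs. Newton's method can then need $(m/8r)^r$ iterations. If its subproblems return basic solutions, it never needs more than $(9m/r)^r m^{O(1)}$.

The same lower bound holds for minimizing the total cost plus the maximum arc cost by any path-following interior-point method that starts at a constant optimality gap and whose centrality guarantee depends only on $m$. From a well-centered start, $m^{r+O(\sqrt r)}$ iterations suffice for fixed $r$, and polynomially many suffice for either cost alone, whatever the gains. For $r=\lfloor (m-2)/8\rfloor$ both lower bounds are exponential, on instances with exponentially long numbers.

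## 1 Introduction

A *network with gains* $G=(V,E,\gamma,u,d)$ is a digraph with gains $\gamma(e)>0$, finite capacities $u(e)\ge0$ and demands $d(v)\in\mathbb R$. Parallel arcs are allowed; loops and isolated vertices are not. We write $n=|V|$ and $m=|E|$. A *flow* is a function $f$ on $E$ with $0\le f\le u$. Its *excess* at $v$ is

$$e^f(v)=\sum_{e\text{ enters }v}\gamma(e)f(e)-\sum_{e\text{ leaves }v}f(e).$$

A *transshipment* is a flow with $e^f\ge d$, and $G$ is *feasible* if it has one. A vertex with $d(v)>0$ is a *sink*. We say that $G$ has *$r$ distinct gains*, where $1\le r\le m$, if its gains other than 1 take at most $r$ values.

We study two problems. In the first, weights $b(e)\ge0$ are given.

$$\text{(MCVC)}\qquad\text{minimize }\delta\ge0,\quad\text{subject to: } G\text{ with capacities }u+\delta b\text{ is feasible.}$$

In the second, costs $a(e)$ and $c(e)\ge0$ are given.

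$$\text{(DM)}\qquad\text{minimize }\sum_e a(e)f(e)+\delta,\quad\text{subject to: } f\text{ is a transshipment, } c(e)f(e)\le\delta\text{ for all }e.$$

Both come from Radzik's report [10], where all gains are 1. The first is his *minimum maximum capacity violation cost* problem, to which he reduces the minimization of the maximum arc cost. The second adds together the two objectives that his *double minimization* treats one after the other.

Radzik proved that Newton's method takes a strongly polynomial number of iterations on every linear fractional problem over a subset of $\{0,1\}^p$, and $O(m)$ iterations on MCVC. He explained the general bound by the fact that numbers formed with few multiplications cannot have many orders of magnitude. He named generalized flows as a case that this reasoning does not reach.

Later work suggests that gains might be harmless. The general bound was improved to $O(p^2\log p)$ [15], and to $O(p\log p)$ for the look-ahead variant of Dadush, Koh, Natura and Végh [7]. That variant also needs only $O(m)$ iterations in their algorithm for systems with two variables per inequality, where the gains are arbitrary. Dadush, Koh, Natura, Olver and Végh [6] then showed that the interior-point method of [2] computes a minimum cost flow with arbitrary gains in polynomially many iterations.

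We show that for MCVC each distinct gain costs a factor of order $m$. For fixed $r$, the worst-case number of Newton iterations is $\Omega(m^r)$, and it is $O(m^{r+2}\log m)$ when basic solutions are used. The lower bound also holds with look-ahead. It needs only an acyclic network with gains at most 1 and a single arc of positive weight.

In the second part of the paper we prove the same lower bound for path following on DM, and an upper bound of $m^{r+O(\sqrt r)}$ for fixed $r$. With unrestricted gains DM needs exponentially many steps. The number becomes polynomial if we remove the gains, or the total cost, or the maximum cost.

Exponential lower bounds for path following are known for general linear programs [1, 3] and for Markov decision processes [9]. In [1, 3] the number of inequalities with more than two variables grows with the dimension. Our construction also gives an example with one such inequality. By [6], this is the least possible number.

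The nesting of our networks follows Zadeh [16], in the sparse form used by Disser and Skutella [8]. Ruhe [13] used Zadeh's graph to obtain exponentially many breakpoints for parametric flows with gains. Many breakpoints alone do not slow down either method, since they must also lie at different orders of magnitude. We place them on a hyperbola by repeated reflection, an idea related to the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [4].

## 2 Counting networks

A *price vector* is a function $\pi:V\to\mathbb R_{\ge0}$. The *profit* of an arc $e=(v,w)$ is $\Delta_\pi(e)=\gamma(e)\pi(w)-\pi(v)$. For every $f$,

$$\sum_v\pi(v)e^f(v)=\sum_e\Delta_\pi(e)f(e).\tag{1}$$

A flow $f$ is *complementary* to $\pi$ if it saturates all arcs of positive profit and vanishes on all arcs of negative profit. Such a flow maximizes (1) over all flows.

Fix $q\ge3$. An *$N$-counter* is a network with positive capacities, two terminals $s,t$, and a special arc $e_*$ of capacity $q-1$. It comes with flows $f_0,\dots,f_N$ and positive price vectors $\pi_\tau$, for real $\tau\in[0,N]$, such that:

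- **(C1)** The excess of $f_k$ is $1-q^k$ at $s$, is $1-q^{-k}$ at $t$, and is zero elsewhere.
- **(C2)** $\pi_\tau(s)=q^{-\tau}$ and $\pi_\tau(t)=q^{\tau}$.
- **(C3)** $f_k$ is complementary to $\pi_\tau$ whenever $|k-\tau|\le\frac12$.
- **(C4)** $\Delta_{\pi_k}(e_*)=(-1)^{k+1}(1-1/q)$ for $k=0,\dots,N$.

Thus $f_k$ leaves $e_*$ empty for even $k$ and saturates it for odd $k$.

A single arc $e_*=(s,t)$ of gain $1/q$ is a 1-counter. Take $f_0=0$ and $f_1=q-1$, and note that the profit $q^{\tau-1}-q^{-\tau}$ changes sign at $\tau=\frac12$.

The idea of the next lemma is as follows. By (C1), a counter turns an input $X-1$ into an output $1-Y$, at points of the hyperbola $XY=1$. Withdrawing the flow exchanges the roles of $X$ and $Y$, and so traces the same hyperbola. We therefore fill and empty a counter repeatedly, rescaling each pass so that it continues the previous one.

**Lemma 1** *Let $K\ge2$ be an integer and $Q=q^N$. An $N$-counter can be extended to a $KN$-counter by adding two vertices and $2K$ arcs.*

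**Proof.** For $j=0,\dots,K-1$ let $I_j=[jN,(j+1)N]$. Define $\sigma:[0,KN]\to[0,N]$ on $I_j$ by

$$\sigma(\tau)=\begin{cases}\tau-jN&\text{if $j$ is even,}\\ (j+1)N-\tau&\text{if $j$ is odd.}\end{cases}$$

This function is 1-Lipschitz, and it maps each integer to an integer of the same parity.

Add new terminals $s',t'$. For each $j$ add two arcs $in_j$ and $out_j$, both of gain $\omega_j$:

| | $in_j$ | $out_j$ | $\omega_j$ |
|---|---|---|---|
| $j$ even | $(s',s)$ | $(t,t')$ | $Q^{-j}$ |
| $j$ odd | $(s',t)$ | $(s,t')$ | $Q^{-j-1}$ |

For an integer $k\in[0,KN]$, let $k_j$ be the point of $I_j$ nearest to $k$. Put $f'_k=f_{\sigma(k)}$ on the old arcs, and

$$f'_k(in_j)=q^{k_j}-Q^j,\qquad f'_k(out_j)=\frac{Q^{-j}-q^{-k_j}}{\omega_j}.$$

The capacities of these arcs are the values at $k_j=(j+1)N$. Both arcs are therefore empty for $k\le jN$ and saturated for $k\ge(j+1)N$. Put $\pi'_\tau=\pi_{\sigma(\tau)}$ on the old vertices, $\pi'_\tau(s')=q^{-\tau}$ and $\pi'_\tau(t')=q^\tau$. Then (C2) and (C4) hold.

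We check (C1). The excesses at $s'$ and $t'$ telescope to $1-q^k$ and $1-q^{-k}$. For either parity of $j$, the pair $in_j,out_j$ contributes

$$q^{\sigma(k_j)}-q^{\sigma(jN)}\ \text{ at } s,\qquad q^{-\sigma(k_j)}-q^{-\sigma(jN)}\ \text{ at } t.$$

These contributions sum to $q^{\sigma(k)}-1$ and $q^{-\sigma(k)}-1$, which cancel the excesses of $f_{\sigma(k)}$.

We check (C3). Let $|k-\tau|\le\frac12$. On the old arcs we use $|\sigma(k)-\sigma(\tau)|\le\frac12$. For either arc $(v,w)$ of pair $j$,

$$\log_q\frac{\omega_j\pi'_\tau(w)}{\pi'_\tau(v)}=\begin{cases}\tau-\sigma(\tau)-jN&\text{if $j$ is even,}\\ \tau+\sigma(\tau)-(j+1)N&\text{if $j$ is odd.}\end{cases}$$

The right side is nondecreasing in $\tau$ and vanishes on $I_j$. If the profit is positive, then $\tau>(j+1)N$, so $k\ge(j+1)N$ and the arc is saturated. If the profit is negative, then $\tau<jN$, so $k\le jN$ and the arc is empty. ∎

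The $K$ passes can share one gain.

**Lemma 2** *An $N$-counter can be extended to a $KN$-counter by adding vertices and at most $4K$ arcs, each of gain $1$ or $1/Q$.*

**Proof.** We modify the network of Lemma 1. Write $\omega_j=Q^{-i(j)}$, and let $L=i(K-1)\le K$. Add two paths

$$s'=s'_0\to s'_1\to\dots\to s'_L,\qquad t'_L\to\dots\to t'_1\to t'_0=t',$$

whose arcs have gain $1/Q$ and capacity $Q^K$. Give $s'_i$ the price $Q^iq^{-\tau}$ and $t'_i$ the price $Q^{-i}q^\tau$. All path arcs have zero profit.

Move the tail of $in_j$ to $s'_{i(j)}$, and multiply its capacity and its flows by $\omega_j$. Move the head of $out_j$ to $t'_{i(j)}$. Give both arcs gain 1. Their profits keep their signs.

Define the flows on the paths by conservation at $s'_i$ and $t'_i$ for $i\ge1$. The excesses at all other vertices are as before. Less than $Q^K$ leaves $s'$ and less than 1 reaches $t'$, so the capacities of the paths are respected. ∎

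For $m\ge8r+2$ define

$$N(m,r)=\left\lfloor\frac{m-2}{4r}\right\rfloor^r\ \ge\ \max\left\{2^r,\left(\frac m{8r}\right)^r\right\}.$$

The inequality follows from $m-2\ge\frac45m$ and from $\lfloor x\rfloor\ge\frac23x$ for $x\ge2$.

**Theorem 1** *Let $q\ge3$, $r\ge1$ and $m\ge8r+2$. There is an acyclic $N(m,r)$-counter with at most $m-1$ arcs and $r$ distinct gains, all at most 1, in which every vertex is reachable from $s$.*

**Proof.** Apply Lemma 2 $r$ times to the 1-counter, with $K=\lfloor(m-2)/(4r)\rfloor$. This gives at most $4Kr+1$ arcs. The gains other than 1 are $q^{-1},q^{-K},\dots,q^{-K^{r-1}}$. Each step preserves acyclicity and reachability. ∎

## 3 Newton's method for the MCVC problem with gains

We assume that the optimum $\delta^*$ exists. With gains, price vectors take the place of cuts. The *surplus* and the *weight* of $\pi$ are

$$A(\pi)=\sum_v d(v)\pi(v)-\sum_e u(e)\Delta_\pi(e)^+,\qquad B(\pi)=\sum_e b(e)\Delta_\pi(e)^+,$$

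where $x^+=\max\{x,0\}$. Let

$$h(\delta)=\max\{A(\pi)-\delta B(\pi)\mid \pi\ge0,\ \pi(v)\le1\text{ for every sink }v\}.\tag{2}$$

By linear programming duality, $h(\delta)$ is the least total unmet demand of the sinks, over flows with capacities $u+\delta b$ that satisfy $e^f\ge d$ at all other vertices. Hence $\delta^*$ is the smallest nonnegative root of $h$. If all gains are 1, the maximum is attained at the characteristic vector of a cut, and $h$ is the function used in [10].

Newton's method starts with $\delta_1=0$. Iteration $i$ computes $H_i=h(\delta_i)$ and a maximizer in (2), with surplus $A_i$ and weight $B_i$. It stops if $H_i=0$. Otherwise it sets

$$\delta_{i+1}=\delta_i+\frac{H_i}{B_i}=\frac{A_i}{B_i}.$$

Our lower bound allows longer steps. The look-ahead method [7] at most doubles the step, so it is covered by $q=3$.

**Theorem 2** *Let $q\ge3$, $r\ge1$ and $m\ge8r+2$. There is an acyclic instance of MCVC with at most $m$ arcs, one of them of positive weight, and with $r$ distinct gains, all at most 1, on which Newton's method takes more than $N(m,r)$ iterations. The same holds for every method with $\delta_1=0$ and $0\le\delta_{i+1}-\delta_i\le(q-1)H_i/B_i$.*

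**Proof.** Take the counter of Theorem 1, with $N=N(m,r)$. Add a vertex $o$ and an arc $(o,s)$ of gain 1, capacity 0 and weight 1. Put $d(o)=-q^N$ and $d(t)=1-q^{-N}$. All other demands and weights are zero.

Write $X=\delta+1$. We claim that for $0\le k<N$ and $q^k\le X\le q^{k+1}$,

$$h(\delta)=q^{-k}+q^{-k-1}-q^{-2k-1}X-q^{-N}.\tag{3}$$

Let $f$ be the convex combination of $f_k$ and $f_{k+1}$ whose excess at $s$ is $-\delta$. By (C1), the demand it leaves unmet at $t$ is the right side of (3). By (C3), it maximizes (1) for $\pi_{k+1/2}$. Any competing flow, restricted to the counter, has excess at least $-\delta$ at $s$ and at least 0 at the inner vertices. Its excess at $t$ therefore cannot exceed that of $f$. This proves (3), and shows that $\delta^*=q^N-1$.

Let $X_i=\delta_i+1\in[q^k,q^{k+1})$ with $k<N$. The line $A_i-\delta B_i$ touches $h$ from below at $\delta_i$, so $B_i\ge q^{-2k-1}$. By (3),

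$$X_i+H_i/B_i<q^{k+1}+q^k.$$

Hence $X_{i+1}\le(q-1)(X_i+H_i/B_i)<q^{k+2}$. Since $X_1=1$, induction gives $X_i<q^i$. The method can stop only when $X_i\ge q^N$, which requires $i>N$. ∎

For $q=3$ and $m=8r+2$ we have $N=2^r$. The $i$th application of Lemma 2 introduces $O(1)$ numbers of $O(2^i)$ bits. The number of iterations is thus exponential in $m$, and it is at least a constant times the bit length of the input.

Now we turn to the upper bound. The *scale* of a nonzero number $x$ is $\lfloor\log_2|x|\rfloor$. The next lemma is a form of Goemans' sharpening (see [11]) of Lemma 2 of [10]. We include a standard counting proof.

**Lemma 3** *Let $\mathbf w\in\mathbb R^p$ and $U\ge1$. The nonzero numbers $\mathbf{yw}$, for integer vectors $\mathbf y\in[-U,U]^p$, have $O(p\log(2pU))$ different scales.*

**Proof.** Suppose there are at least $2L-1$ scales. Taking every second one gives $\mathbf y_1,\dots,\mathbf y_L$ with $0<|\mathbf y_{i+1}\mathbf w|<\frac12|\mathbf y_i\mathbf w|$. The $2^L$ subset sums of these vectors have different products with $\mathbf w$, so they are different integer points of $[-LU,LU]^p$. Thus $2^L\le(2LU+1)^p$, and $L=O(p\log(2pU))$. ∎

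Problem (2) becomes a linear program when $\Delta_\pi(e)^+$ is replaced by a variable $z(e)$ with $z(e)\ge0$ and $z(e)\ge\Delta_\pi(e)$. A maximizer is *basic* if it comes from a vertex of this program.

**Theorem 3** *If the network has $r$ distinct gains and the maximizers are basic, then Newton's method solves MCVC in $O\big((9m/r)^r\,r\,m^2\log m\big)$ iterations.*

**Proof.** Let the gains other than 1 be among $\gamma_1,\dots,\gamma_r$, and let $m_j$ arcs have gain $\gamma_j$.

At a vertex $(\pi,z)$ we have $z=\Delta_\pi^+$. Consider the undirected graph formed by the vertices of positive price and the zero-profit arcs between them. Every component contains a sink of price 1. Otherwise, multiplying the prices in that component by $1\pm\varepsilon$ would preserve the signs of all profits, and $(\pi,z)$ would be the midpoint of two feasible points. Following a simple path from that sink, we see that each positive price is a monomial $\prod_j\gamma_j^{\alpha_j}$ with integers $|\alpha_j|\le m_j$.

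For $i\ge2$ let

$$C_i=H_iB_{i-1}=A_iB_{i-1}-A_{i-1}B_i.$$

This is a signed sum of $O(m^2)$ terms. Each term is the product of a demand or capacity, a weight, and a monomial with $|\alpha_j|\le2m_j+2$. By the inequality of arithmetic and geometric means, the number of such products is at most

$$(n+m)\,m\prod_j(4m_j+5)\le3m^2(9m/r)^r.$$

By Lemma 3, the positive $C_i$ have $O((9m/r)^r r m^2\log m)$ scales.

As in Lemma 1 of [10], we have $H_i\ge A_{i+1}-\delta_iB_{i+1}=H_{i+1}+H_iB_{i+1}/B_i$. Hence $(H_i)$ and $(B_i)$ are nonincreasing and $H_{i+1}B_{i+1}\le\frac14H_iB_i$. Therefore

$$C_{i+2}\le H_{i+1}B_{i+1}\le\tfrac14H_iB_i\le\tfrac14C_i.$$

Since $C_i>0$ before the last iteration, every second iteration reaches a new scale. ∎

## 4 Path following for the double minimization problem

Consider the minimization of a linear function $\varphi$ over a nonempty polyhedron $P$ defined by $\ell$ inequalities, with bounded sublevel sets. A *slack* is an affine function that is nonnegative on $P$. By Farkas' lemma, on $P$ every slack is a nonnegative combination of the constant 1 and the slacks of the defining inequalities.

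For $0<\theta\le1$, a point $x\in P$ is *$\theta$-central* if

$$\rho(x)\ge\theta\rho(y)\quad\text{for every slack $\rho$ and every $y\in P$ with }\varphi(y)\le\varphi(x).$$

A *$\theta$-central curve* is a continuous curve of such points.

This notion covers the usual neighborhoods of central paths. Let $F$ be a self-concordant barrier for $P$ with parameter $\nu$ and local norm $\|\cdot\|_x$. The open unit ball of this norm around $x$ lies in $P$, so $\rho(y)\le(1+\|y-x\|_x)\rho(x)$. Moreover, every $y\in P$ with $\nabla F(x)(y-x)\ge0$ satisfies $\|y-x\|_x\le4\nu+1$ [12, Theorem 2.3.4].

On the central path $\nabla F(x)$ is a negative multiple of $\nabla\varphi$, so the path is $\frac1{4\nu+2}$-central. A *wide neighborhood* [2] consists of the points whose slacks are at least a fraction $\kappa$ of those of the central point with the same objective value. These points are $\frac\kappa{4\nu+2}$-central.

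By a *path-following method* we mean one whose steps form a $\theta$-central curve, where $\theta$ depends only on the dimensions of the program. The steps are usually straight. We also allow polynomial arcs of degree at most $D$.

**Lemma 4** *Let $\rho_0,\rho_1$ be slacks, with indices read modulo 2. Let $x_0,\dots,x_N\in P$ have strictly decreasing objective values, and suppose that for each $k$,*

$$\rho_k(x)<\theta\rho_{k+1}(x_k)\quad\text{for all }x\in P\text{ with }\varphi(x)\le\varphi(x_k).$$

*If a $\theta$-central curve goes from value at least $\varphi(x_0)$ to value at most $\varphi(x_N)$ and consists of polynomial arcs of degree at most $D$, then it has at least $N/D$ arcs.*

**Proof.** Let $y_k$ be the first point of the curve with value $\varphi(x_k)$. These points occur in order, and

$$\rho_{k+1}(y_k)\ge\theta\rho_{k+1}(x_k)>\rho_k(y_k).$$

So $\rho_1-\rho_0$ alternates in sign along $y_0,\dots,y_N$. For each $k<N$, take its first zero after $y_k$. On the arc that arrives at this zero, $\rho_1-\rho_0$ is a nonzero polynomial of degree at most $D$. Each arc therefore accounts for at most $D$ of these $N$ zeros. ∎

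The intuition for the next theorem is as follows. If the capacities of a counter are scaled by $\delta$, with $q^{-N}\le\delta\le1$, then one unit of supply produces an output of $\delta-\Theta(\delta^2)$. Each unit of output will save one unit of total cost, while the maximum cost is $\delta$. The linear terms cancel, and the method has to follow a parabola through $N$ orders of magnitude.

**Theorem 4** *Let $0<\theta\le1$, $q\ge2+2/\theta$, $r\ge1$, $m\ge8r+2$ and $N=N(m,r)$. There is an acyclic instance of DM with at most $m$ arcs and $r$ distinct gains, all at most 1, with the following property. Its optimal value lies in $[0,1+q^{-2N}]$, and every $\theta$-central curve from value at least 2 to value at most $1+q^{-2N}$ needs at least $N/D$ polynomial arcs of degree at most $D$.*

**Proof.** Take the counter of Theorem 1. Add a vertex $o$ and an arc $(o,t)$ of gain 1 and capacity $q^N$. Put $d(s)=-1$, $d(t)=1$, $d(o)=-2$, and $d=0$ elsewhere. Let $a(o,t)=1$ and $a=0$ elsewhere. Let $c=1/u$ on all arcs. The objective is $\varphi=f(o,t)+\delta\ge0$.

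The polyhedron has interior points. To obtain one, send $3/2$ on $(o,t)$, send a tiny amount from $s$ along a path ending with each arc of the counter, and take $\delta$ large.

For $k=0,\dots,N$ define $x_k$ by

$$\delta=q^{-k},\qquad f=q^{-k}f_k\ \text{ on the counter},\qquad f(o,t)=1-q^{-k}+q^{-2k}.$$

By (C1) this point is feasible, and $\varphi(x_k)=1+q^{-2k}$. Consider the slacks

$$\rho_0=(1-1/q)\,f(e_*),\qquad\rho_1=(1-1/q)\,\big(\delta u(e_*)-f(e_*)\big).$$

Since $f_k(e_*)$ is $0$ for even $k$ and $q-1$ for odd $k$,

$$\theta\rho_{k+1}(x_k)=\theta\,\frac{(q-1)^2}{q}\,q^{-k}>\theta(q-2)q^{-k}\ge2q^{-k}.\tag{4}$$

Now let $x=(f,\delta)$ be feasible with $\varphi(x)\le1+q^{-2k}$, and let $\bar f$ be the restriction of $f$ to the counter. Then $0\le\bar f\le\delta u$. The excess of $\bar f$ is at least $-1$ at $s$ and at least $0$ at the inner vertices. At $t$ it is at least $1-f(o,t)\ge\delta-q^{-2k}$. By (1), (C1) and (C2),

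$$
\begin{aligned}
\sum_e\Delta_{\pi_k}(e)\big(\delta f_k(e)-\bar f(e)\big)
&\le\delta(q^k+q^{-k}-2)+q^{-k}-q^k(\delta-q^{-2k})\\
&=2q^{-k}-\delta(2-q^{-k})\ \le\ 2q^{-k}.
\end{aligned}
$$

By (C3), every term on the left is nonnegative. By (C4), the term of $e_*$ equals $\rho_k(x)$. Hence $\rho_k(x)\le2q^{-k}$. Together with (4), this is the hypothesis of Lemma 4. ∎

The bound also holds for every extended formulation of this instance, because projections of $\theta$-central points are $\theta$-central. Exchanging the roles of flows and prices gives the following result.

**Theorem 5** *For every $r\ge1$ and $0<\theta\le1$ there is a linear program with $O(r)$ variables and inequalities, in which all inequalities but one have at most two variables, with the following property. Its optimal value lies in $[0,1)$, and every $\theta$-central curve from value at least 1 to an optimum needs at least $2^r/D$ polynomial arcs of degree at most $D$.*

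**Proof.** Take the counter of Theorem 1 with $m=8r+2$ and $q\ge2+2/\theta$. The variables are prices $\pi\ge0$, with $\pi(t)$ fixed at 1, and a number $y(e)$ for each arc $e=(v,w)$. Write $z(e)=y(e)-\pi(v)$. We minimize $\pi(s)$ subject to

$$y(e)\ge\pi(v),\quad y(e)\ge\gamma(e)\pi(w)\quad\text{for all }e=(v,w),\qquad\sum_eu(e)z(e)\le1+\pi(s).$$

Sublevel sets are bounded, since the last inequality bounds $z$ and every vertex is reachable from $s$.

By (1) and (C1),

$$\sum_e(u-f_k)(e)\,z(e)+\sum_ef_k(e)\,(z-\Delta_\pi)(e)=\sum_eu(e)z(e)-1-\pi(s)+q^k\pi(s)+q^{-k}.\tag{5}$$

Let $\rho_0=(q-1)z(e_*)$ and $\rho_1=(q-1)(z-\Delta_\pi)(e_*)$. At a feasible point all terms on the left of (5) are nonnegative, and one of them is $\rho_k$. Hence $\pi(s)\le q^{-2k}$ implies $\rho_k\le2q^{-k}$.

Define $x_k$ by $\pi=q^{-k}\pi_k$ and $z=\Delta_\pi^+$. Its value is $q^{-2k}$. By (C3) the left side of (5) vanishes there, so the last inequality of the program holds strictly. Thus $x_k$ is feasible, and raising $y$ slightly gives an interior point. By (C4), $\rho_{k+1}(x_k)$ satisfies (4). Lemma 4 completes the proof. ∎

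For the upper bounds we need two known theorems. Let $\varphi^*$ be the optimal value. The *profile* of a slack $\rho$ is

$$\hat\rho(g)=\max\{\rho(x)\mid x\in P,\ \varphi(x)\le\varphi^*+g\},\qquad g\ge0.$$

It is concave, nondecreasing and piecewise linear. For $0<\eta\le1$, consider the least number of pieces of a continuous piecewise linear function between $\eta\hat\rho$ and $\hat\rho$. The *straight line complexity* $\mathrm{SLC}_\eta$ of the program is the sum of these numbers over its $\ell$ inequalities.

**Theorem 6** [2, Theorem 1.4] *There is an interior-point method that, given a primal-dual point in the $\ell_2$-neighborhood of radius $1/6$ of the central path, finds an optimum in $O(\sqrt\ell\,\log(\ell/\eta)\,\mathrm{SLC}_\eta)$ iterations, for every $\eta$.*

**Theorem 7** [6; see also 5, Section 1.1] *If $M$ has at most two nonzero entries in each column, then $\mathrm{SLC}_{1/2}$ of a program over $\{x\ge0\mid Mx=\beta\}$ with finite optimum is bounded by a polynomial in the dimensions of $M$.*

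The slacks at the vertices of DM are quotients of determinants. Counting the scales of numerators and denominators separately would give the exponent $2r$. We avoid this loss by using the fact that products of several determinants also have few scales.

**Theorem 8** *For every integer $J\ge1$, a feasible instance of DM with $m\ge2$ arcs and $r$ distinct gains satisfies*

$$\mathrm{SLC}_{1/2}\le\Big((2Jm/r)^r\,m^{O(J)}\Big)^{1+1/J}.$$

*For fixed $r$, the method of Theorem 6 therefore takes $m^{r+O(\sqrt r)}$ iterations.*

**Proof.** When $c(e)>0$, write $c(e)f(e)\le\delta$ as $\delta/c(e)-f(e)\ge0$. There are $\ell\le5m$ inequalities. Form their matrix, with the right-hand side as an extra column. The column of $f(e)$ has entries in $\{0,\pm1,\gamma(e)\}$. Let $S$ be the set of scales of the nonzero subdeterminants, and let $JS$ be the set of sums of $J$ elements of $S$.

Use $\gamma_j$ and $m_j$ as in Theorem 3. A subdeterminant is a signed sum of at most $\ell!$ terms. Each term is a product of a monomial with $0\le\alpha_j\le m_j$, at most one entry of the column of $\delta$, and at most one entry of the right-hand side. A product of $J$ subdeterminants is therefore an integer combination of at most

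$$(\ell+1)^{2J}\prod_j(Jm_j+1)\le(\ell+1)^{2J}(2Jm/r)^r$$

fixed numbers, with coefficients at most $(\ell!)^J$ in absolute value. The scale of a product of $J$ numbers exceeds the sum of their scales by one of $0,\dots,J-1$. Lemma 3 gives

$$|JS|\le(2Jm/r)^r\,m^{O(J)}.$$

Let $\rho$ be the slack of one inequality. By Cramer's rule, its value at a vertex is, up to sign, a quotient of two subdeterminants. Its positive values at vertices therefore have at most $R=2|S-S|$ scales. By Lemma 5 below, $R\le2|JS|^{1+1/J}$.

The values of $\hat\rho$ at $0$ and at its breakpoints are values of $\rho$ at vertices. Keep the point $0$, and keep the first and the last breakpoint of each scale. Interpolate linearly between the kept points, and follow $\hat\rho$ after the last one. Between two points of the same scale we lose at most a factor of 2, and elsewhere we lose nothing. Hence $\mathrm{SLC}_{1/2}\le\ell(2R+1)$.

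For the last statement take $J=\lceil\sqrt r\,\rceil$. ∎

**Lemma 5** *If $S\subset\mathbb Z$ is finite and nonempty, then $|S-S|\le|JS|^{1+1/J}$.*

**Proof.** Put $0S=\{0\}$. The sizes $|jS|$ are nondecreasing, and for some $j<J$ we have $|(j+1)S|\le|JS|^{1/J}|jS|$.

We now use the argument of Ruzsa's triangle inequality (see [14]). For each $x\in S-S$ fix $\alpha,\beta\in S$ with $x=\alpha-\beta$. The map $(x,y)\mapsto(\alpha+y,\beta+y)$ from $(S-S)\times jS$ to $(j+1)S\times(j+1)S$ is injective. Thus

$$|S-S|\le\frac{|(j+1)S|^2}{|jS|}\le|JS|^{1+1/J}.\qquad∎$$

Theorem 8 gives a polynomial bound for DM without gains. Theorem 7 gives one for the total cost alone, which is the minimum cost generalized flow problem of [6]. It remains to treat the maximum cost alone.

**Theorem 9** *For a feasible instance of DM with $a=0$ and arbitrary gains, $\mathrm{SLC}_\eta$ is polynomial in $m$ for some $\eta=\Omega(1/m^2)$. The method of Theorem 6 therefore takes polynomially many iterations.*

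**Proof.** Let $(f^*,\delta^*)$ be optimal. Consider the auxiliary problem of minimizing $\sum_e\xi(e)$ over

$$P'=\{(f,\xi)\mid f\text{ is a transshipment},\ \xi\ge0,\ c(e)f(e)\le\delta^*+\xi(e)\text{ for all }e\}.$$

Its optimal value is 0.

We first put it in the form of Theorem 7. For an arc with $c>0$, introduce variables $\alpha,\beta\ge0$ and the equations

$$cf+\alpha-\xi=\delta^*,\qquad(\delta^*+\xi-\alpha)/c+\beta=u.$$

For an arc with $c=0$, use only $f+\beta=u$. In the constraint of the head of the arc, replace $f$ by $u-\beta$. Add a slack variable to each vertex constraint. There are $\ell'=O(m)$ variables $x_i$, and each occurs in at most two equations. So there are functions $\psi_i$, with polynomially many pieces, such that $\frac12\hat x_i\le\psi_i\le\hat x_i$.

The affine map $\Psi(f,\xi)=(f,\delta^*+\sum_e\xi(e))$ sends $P'$ into the polyhedron $P$ of DM and preserves the optimality gap. Conversely, given $(f,\delta)\in P$, put

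$$f'=\tfrac1mf+\big(1-\tfrac1m\big)f^*,\qquad\xi\equiv\frac{\delta-\delta^*}m.$$

Then $(f',\xi)\in P'$ has the same gap as $(f,\delta)$, and

$$\Psi(f',\xi)=\tfrac1m(f,\delta)+\big(1-\tfrac1m\big)(f^*,\delta),$$

where $(f^*,\delta)\in P$. For every slack $\rho$ of $P$, the profile of $\rho\circ\Psi$ therefore lies between $\hat\rho/m$ and $\hat\rho$.

On $P'$ write $\rho\circ\Psi=\lambda_0+\sum_i\lambda_ix_i$ with $\lambda\ge0$. Its profile is at most $\lambda_0+\sum_i\lambda_i\hat x_i$, and it is at least each term of this sum. Hence the function

$$\frac{\lambda_0+\sum_i\lambda_i\psi_i}{\ell'+1}$$

lies between $\hat\rho/(2m(\ell'+1))$ and $\hat\rho$. It has polynomially many pieces. ∎

## 5 Concluding Remarks

Counting orders of magnitude, as Radzik did, gives nearly the right answer for networks with gains. With $r$ distinct gains there are roughly $(m/r)^r$ monomials, and both Newton's method and path following can be forced to take about that many steps. For fixed $r$ and basic maximizers, the exponent of $m$ for Newton's method lies between $r$ and $r+2$. For path following on DM it lies between $r$ and $r+O(\sqrt r)$. We have not determined either exponent exactly.

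The lower bounds concern these two methods, not the complexity of the problems. The exponential examples use numbers with exponentially many bits, so they are consistent with weakly polynomial bounds.

Theorems 4 and 5 show that the polynomial bound of [6] fails after adding one variable to a flow problem with gains, or one inequality to a system with two variables per inequality. They do not cover a flow problem with one added constraint, such as a budget on a second total cost. We leave that case open.
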